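\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\PBE}{PBE}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the convergence of off-policy TD(0)\\ for reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Overmars, Goseling and Boucherie: for reversible Markov chains whose transition ratios differ by at most a factor $c$, off-policy TD(0) with linear function approximation converges with probability one if the discount factor is below $2/(c+1)$. Their proof relies on a general stochastic approximation theorem. We give a short direct proof that needs no such theorem. An elementary inequality shows that the mean update is stable, and one change of variables removes the noise from the recursion. The only probabilistic limit theorem we use is the convergence of $L^2$-bounded martingales. The argument also raises the bound on the discount factor to $2\sqrt c/(c+1)$, and a random walk on two states shows that this bound is the best possible.
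\end{abstract}

\section{Introduction}
Temporal-difference (TD) learning~\citep{sutton} estimates the discounted reward of a Markov chain from sampled transitions. With linear function approximation it converges when the states are sampled from the chain itself~\citep{tvr}, but it can diverge when they are sampled off-policy, from a second chain~\citep{baird}. Overmars, Goseling and Boucherie~\citep[Theorem~2]{ogb} proved that off-policy TD(0) does converge when the two chains are reversible, their transition ratios agree up to a factor $c$, and the discount factor satisfies $\gamma<2/(c+1)$. In this work we give a short, self-contained proof of their theorem.

The algorithm is a recursion of the form
\begin{equation}\label{eq:rec}
  w_{t+1}=w_t+\alpha_t(A_tw_t+b_t),
\end{equation}
where $\alpha_t$ is the step size and the random coefficients $A_t,b_t$ have steady-state means $A,b$. The proof in~\citep{ogb} shows by diagonal dominance that $A$ is negative definite, derives mixing estimates for $A_t$ and $b_t$, and then invokes Theorem~17 of Benveniste, M\'etivier and Priouret~\citep{bmp}. The main difficulty lies inside that theorem: the noise $A_t-A$ multiplies $w_t$, which is correlated with it and is not known to be bounded.

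Our main contribution is an argument in which the probabilistic step does not involve $w_t$ at all. That step only shows that the series $\sum_t\alpha_t(A_t-A)$ and $\sum_t\alpha_t(b_t-b)$ converge. Correcting $w_t$ by the tails of these series cancels the noise, and a one-step contraction estimate then gives boundedness and convergence together. We need no mixing estimates, moment bounds on the iterates, blocks of time steps, limiting differential equation or almost-supermartingale theorem. We also replace diagonal dominance by the inequality of arithmetic and geometric means, which yields the sharp condition $\gamma<2\sqrt c/(c+1)$.

The literature offers several other routes from negative definiteness to convergence. One can group the iterations into blocks and use mixing within each block~\citep[Proposition~4.8]{bt}; Zhang~\citep{zhang} formalised a version of this argument that ends with the Robbins--Siegmund theorem. Liu, Chen and Zhang~\citep{lcz} prove boundedness by rescaling the iterates and passing to a differential equation. Liu, Xie and Zhang~\citep{lxz} use the Poisson equation to correct a Lyapunov function so that it becomes an almost-supermartingale. The convergence theorems in these last three works ask more of the step sizes than~\citep{ogb} does. Closest to our approach are the pathwise analyses of linear recursions by Walk and Zsid\'o~\citep{wz}, Kouritzin~\citep{kouritzin} and, for TD learning, Tadi\'c~\citep{tadic}. Our Lemma~\ref{lem:det} is a criterion of their kind, with a hypothesis chosen so that a single substitution proves it.

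The individual devices we use are classical. The reduction to negative definiteness and the case $c=1$ of Lemma~\ref{lem:nd} are in Tsitsiklis and Van Roy~\citep{tvr}. Lemma~\ref{lem:series} is the standard Poisson equation argument~\citep{bmp}. Adding the future noise to the iterate is the idea of the perturbed state method~\citep[Chapter~6]{ky}, and its matrix form is the transformation of Harris and Lutz for linear differential and difference equations~\citep{hl,bl}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:app} treats two kinds of random walk and shows that the bound is sharp. Section~\ref{sec:concl} concludes. The complete proof of the theorem is in Appendices~\ref{app:nd} and~\ref{app:main}.

\section{Model formulation}\label{sec:model}
This section fixes the two chains and the algorithm, in the notation of~\citep{ogb}, and states the limit theorem that we use. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. A matrix $A$, not necessarily symmetric, is \emph{negative definite} if $x^TAx<0$ for all $x\ne0$.

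Let $P=(p_{ij})$ and $\hat P=(\hat p_{ij})$ be the transition matrices of the \emph{original} and the \emph{perturbed} chain on $\mathcal S=\{1,\dots,n\}$. We assume that $\hat P$ is irreducible and reversible, and that $p_{ij}>0$ if and only if $\hat p_{ij}>0$. The stationary distribution of $\hat P$ is a positive row vector $\hat q$ with $\hat q_i\hat p_{ij}=\hat q_j\hat p_{ji}$, and we put $\hat Q=\diag(\hat q)$. If $p_{ij}>0$, then $p_{ji}>0$ as well, and the \emph{transition ratios} are
\begin{equation}\label{eq:ratios}
  \rho_{ij}:=\frac{p_{ij}}{p_{ji}},\qquad
  \hat\rho_{ij}:=\frac{\hat p_{ij}}{\hat p_{ji}}=\frac{\hat q_j}{\hat q_i}.
\end{equation}

The algorithm follows a trajectory $\hat S_0,\hat S_1,\dots$ of the perturbed chain, and from each $\hat S_t$ it samples a successor $S_t'$ in the original chain. Thus, if $\mathcal F_t$ is generated by $\hat S_0,S_0',\dots,\hat S_{t-1},S_{t-1}',\hat S_t$, then
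\begin{equation}\label{eq:sampling}
  \mathbb P(\hat S_{t+1}=j\mid\mathcal F_t)=\hat p_{\hat S_tj},\qquad
  \mathbb P(S_t'=j\mid\mathcal F_t)=p_{\hat S_tj}.
\end{equation}

Let $r\in\mathbb R^n$ be the reward vector and $\gamma\in(0,1)$ the discount factor. The value function is approximated by $\Phi w$, where $\Phi\in\mathbb R^{n\times K}$ has full column rank and rows $\phi(i)^T$. Off-policy TD(0) is the recursion~\eqref{eq:rec}, started from any $w_0\in\mathbb R^K$, with $A_t=A(\hat S_t,S_t')$ and $b_t=b(\hat S_t,S_t')$, where
\[
  A(i,j):=\phi(i)\bigl(\gamma\phi(j)-\phi(i)\bigr)^T,\qquad b(i,j):=\phi(i)r(i).
\]
The step sizes are a fixed positive nonincreasing sequence with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Averaging with the weights $m_{ij}:=\hat q_ip_{ij}$, which satisfy $\sum_jm_{ij}=\hat q_i$, we define
\begin{equation}\label{eq:means}
  A:=\sum_{i,j}m_{ij}A(i,j)=\Phi^T(\gamma\hat QP-\hat Q)\Phi,\qquad
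  b:=\sum_{i,j}m_{ij}b(i,j)=\Phi^T\hat Qr.
\end{equation}

From probability theory we need the following textbook fact.
\begin{theorem}[$L^2$ martingale convergence, {\citep[Section~12.1]{williams}}]\label{thm:mart}
Let $Y_t$ be $\mathcal F_{t+1}$-measurable real random variables with $\sum_t\mathbb E[Y_t^2]<\infty$ and $\mathbb E[Y_t\mid\mathcal F_t]=0$. Then $\sum_tY_t$ converges with probability~1.
\end{theorem}

To describe the limit, let $\|v\|_{\hat Q}^2:=v^T\hat Qv$, and let $\Pi_{\hat Q}$ be the orthogonal projection onto the column space of $\Phi$ for this norm. The \emph{projected Bellman error} is
\[
  \PBE(w):=\|\Pi_{\hat Q}(r+\gamma P\Phi w)-\Phi w\|_{\hat Q}.
\]

\section{Main results}\label{sec:main}
We can now state the convergence theorem.

\begin{theorem}\label{thm:main}
Suppose that $c\ge1$, that
\begin{equation}\label{eq:pert}
  c^{-1}\rho_{ij}\le\hat\rho_{ij}\le c\,\rho_{ij}\qquad\text{whenever }p_{ij}>0,
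\end{equation}
and that
\begin{equation}\label{eq:gamma}
  \gamma<\frac{2\sqrt c}{c+1}.
\end{equation}
Then there is exactly one vector $w^*$ with $\PBE(w^*)=0$, and $w_t\to w^*$ with probability~1.
\end{theorem}

\begin{remark}
Since $\sqrt c\ge1$, the condition $\gamma<2/(c+1)$ implies~\eqref{eq:gamma}. Theorem~\ref{thm:main} therefore contains Theorem~2 of~\citep{ogb}, as well as the extension to non-reversible $P$ in Remark~1 of that paper. The aperiodicity assumed there is not needed.
\end{remark}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Reversibility and conditions~\eqref{eq:pert} and~\eqref{eq:gamma} enter only through the next lemma, which is proved in Appendix~\ref{app:nd}.

\begin{lemma}\label{lem:nd}
Under~\eqref{eq:pert} and~\eqref{eq:gamma}, the matrix $A$ is negative definite.
\end{lemma}

The lemma rests on reading~\eqref{eq:pert} as approximate detailed balance: it says that the flows $m_{ij}$ and $m_{ji}$ agree up to a factor $c$. The right-hand side of~\eqref{eq:gamma} is the smallest possible ratio of the geometric to the arithmetic mean of two such numbers.

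\section{Applications}\label{sec:app}
We return to the two families of chains considered in~\citep{ogb}. The first shows what is gained by~\eqref{eq:gamma}, and the second shows that the bound is sharp. Neither is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Random walk on a weighted graph}
Give the edges of a connected graph symmetric positive weights $\omega_{ij}$, and let $p_{ij}=\omega_{ij}/\omega_i$ with $\omega_i=\sum_k\omega_{ik}$. Define $\hat P$ in the same way from weights with $\delta^{-1}\le\hat\omega_{ij}/\omega_{ij}\le\delta$. Since $\rho_{ij}=\omega_j/\omega_i$ and $\hat\rho_{ij}=\hat\omega_j/\hat\omega_i$, condition~\eqref{eq:pert} holds with $c=\delta^2$, as observed in~\citep{ogb}. Hence TD(0) converges for $\gamma<2\delta/(\delta^2+1)$. For $\delta=1.1$ this bound is about $0.995$, while $2/(\delta^2+1)$ is about $0.905$.

\subsection{One-dimensional random walk}
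For a particular walk, knowledge of the transition probabilities can give a better bound than~\eqref{eq:gamma}; see~\citep[Corollary~1]{ogb}. In terms of $c$ alone, however, no larger bound is valid, even on two states.

\begin{proposition}\label{prop:sharp}
Let $c>1$ and $2\sqrt c/(c+1)<\gamma<1$. There are reversible, irreducible and aperiodic chains $P,\hat P$ on two states satisfying~\eqref{eq:pert}, a reward vector and a single feature, such that $|w_t|\to\infty$ with probability~1 whenever $w_0\ne0$ and $\alpha_0\le1/(2c)$.
\end{proposition}

The example is constructed in Appendix~\ref{app:sharp}.

\section{Conclusion and discussion}\label{sec:concl}
We have derived the convergence of off-policy TD(0) for reversible chains from three independent facts. Approximate detailed balance makes $A$ negative definite. Irreducibility and the step size conditions make the noise series converge. A linear recursion with these two properties converges for deterministic reasons.

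Since reversibility is used only for the first fact, Appendix~\ref{app:main} proves convergence for any irreducible $\hat P$ for which $A$ is negative definite. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} also settle the question of tightness raised in~\citep{ogb}, as far as bounds depending only on $c$ are concerned. Like the original result, ours is asymptotic. A rate would require estimates on the tails of the noise series, which we have not pursued.

\appendix

\section{Proof of Lemma~\ref{lem:nd}}\label{app:nd}
We bound the quadratic form of $\hat QP$ one pair of states at a time. Put $\kappa:=(c+1)/(2\sqrt c)$, so that $\gamma\kappa<1$. If $p_{ij}>0$, then $m_{ji}/m_{ij}=\hat\rho_{ij}/\rho_{ij}\in[1/c,c]$ by~\eqref{eq:ratios} and~\eqref{eq:pert}. As $x+1/x\le2\kappa$ for $x\in[1/\sqrt c,\sqrt c]$, the choice $x=\sqrt{m_{ji}/m_{ij}}$ gives $m_{ij}+m_{ji}\le2\kappa\sqrt{m_{ij}m_{ji}}$. This also holds if $p_{ij}=0$, since both sides then vanish. Hence, for any $v\in\mathbb R^n$,
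\[
  (m_{ij}+m_{ji})\,v_iv_j\le2\kappa\sqrt{m_{ij}m_{ji}}\,|v_iv_j|\le\kappa\,(m_{ij}v_i^2+m_{ji}v_j^2).
\]
Summing over all $i$ and $j$ gives $v^T\hat QPv\le\kappa\,v^T\hat Qv$. For $w\ne0$ we take $v=\Phi w\ne0$ and obtain $w^TAw\le(\gamma\kappa-1)\,v^T\hat Qv<0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof uses two lemmas. The first concerns only the sampled states, and the second is deterministic.

\begin{lemma}\label{lem:series}
Let $f:\mathcal S^2\to\mathbb R$ and $\bar f:=\sum_{i,j}m_{ij}f(i,j)$. Then $\sum_t\alpha_t\bigl(f(\hat S_t,S_t')-\bar f\bigr)$ converges with probability~1.
\end{lemma}

\begin{proof}
If $\hat Pv=v$, then the chain cannot leave the set where $v$ is maximal, so $v$ is constant by irreducibility. The range of $I-\hat P$ therefore has dimension $n-1$. It lies in the hyperplane $\{g:\hat qg=0\}$, so it equals this hyperplane. The vector $g(i):=\sum_jp_{ij}f(i,j)-\bar f$ satisfies $\hat qg=0$, and thus $g=h-\hat Ph$ for some $h\in\mathbb R^n$. Define $D_t$ by
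\[
  f(\hat S_t,S_t')-\bar f=D_t+\bigl(h(\hat S_t)-h(\hat S_{t+1})\bigr).
\]
The $D_t$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, and $\mathbb E[D_t\mid\mathcal F_t]=(g-h+\hat Ph)(\hat S_t)=0$ by~\eqref{eq:sampling}. Since $\sum_t\alpha_t^2<\infty$, the series $\sum_t\alpha_tD_t$ converges with probability~1 by Theorem~\ref{thm:mart}. The series $\sum_t\alpha_t\bigl(h(\hat S_t)-h(\hat S_{t+1})\bigr)$ converges by Dirichlet's test, because $\alpha_t\downarrow0$ and the telescoping differences have bounded partial sums.
\end{proof}

\begin{lemma}\label{lem:det}
Let $A$ be negative definite and $Aw^*+b=0$. Let $\alpha_t>0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. If $A_t$ and $b_t$ are bounded sequences such that $\sum_t\alpha_t(A_t-A)$ and $\sum_t\alpha_t(b_t-b)$ converge, then every solution of~\eqref{eq:rec} tends to $w^*$.
\end{lemma}

\begin{proof}
The tails $R_t:=\sum_{s\ge t}\alpha_s(A_s-A)$ and $z_t:=\sum_{s\ge t}\alpha_s(b_s-b)$ tend to zero. Put
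\begin{equation}\label{eq:u}
  u_t:=w_t-w^*+R_tw_t+z_t.
\end{equation}
As soon as $\|R_t\|\le1/2$, this gives
\begin{equation}\label{eq:wbound}
  \|w_t\|\le2\bigl(\|u_t\|+\|w^*\|+\|z_t\|\bigr).
\end{equation}
It suffices to show that $u_t\to0$, for then $w_t$ is bounded by~\eqref{eq:wbound}, and $w_t\to w^*$ by~\eqref{eq:u}.

In the increment of $u_t$, the change in the tails cancels the noise in~\eqref{eq:rec}:
\begin{align*}
  u_{t+1}-u_t&=(I+R_{t+1})(w_{t+1}-w_t)-\alpha_t\bigl((A_t-A)w_t+b_t-b\bigr)\\
  &=\alpha_t(Aw_t+b)+\alpha_tR_{t+1}(A_tw_t+b_t).
\end{align*}
Since $Aw_t+b=A(u_t-R_tw_t-z_t)$, we can write this as
\[
  u_{t+1}=(I+\alpha_tA)u_t+\alpha_te_t,\qquad e_t:=R_{t+1}(A_tw_t+b_t)-A(R_tw_t+z_t).
\]
Every term of $e_t$ contains a tail, so~\eqref{eq:wbound} shows that $\|e_t\|/(1+\|u_t\|)\to0$.

Choose $\mu>0$ with $x^TAx\le-3\mu\|x\|^2$ for all $x$, and fix $\eta\in(0,1)$. For all large $t$ we have $2\mu\alpha_t\le1$, $\|e_t\|\le\mu\eta(1+\|u_t\|)$, and
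\[
  \|I+\alpha_tA\|^2\le1-6\mu\alpha_t+\alpha_t^2\|A\|^2\le(1-2\mu\alpha_t)^2.
\]
For these $t$ it follows that $\|u_{t+1}\|\le(1-\mu\alpha_t)\|u_t\|+\mu\alpha_t\eta$, that is,
\[
  \|u_{t+1}\|-\eta\le(1-\mu\alpha_t)\bigl(\|u_t\|-\eta\bigr).
\]
The factors $1-\mu\alpha_t$ are positive, and their product tends to zero because $\sum_t\alpha_t=\infty$. Hence $\limsup_t\|u_t\|\le\eta$. As $\eta$ was arbitrary, $u_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\PBE(w)=0$ exactly when $r+\gamma P\Phi w-\Phi w$ is $\hat Q$-orthogonal to the columns of $\Phi$. By~\eqref{eq:means} this means
\[
  0=\Phi^T\hat Q(r+\gamma P\Phi w-\Phi w)=Aw+b.
\]
By Lemma~\ref{lem:nd} the matrix $A$ is negative definite, hence invertible, so this equation has a unique solution $w^*$. The sequences $A_t$ and $b_t$ take finitely many values. Lemma~\ref{lem:series}, applied to each entry of $A(i,j)$ and $b(i,j)$, shows that $\sum_t\alpha_t(A_t-A)$ and $\sum_t\alpha_t(b_t-b)$ converge with probability~1. On that event $w_t\to w^*$ by Lemma~\ref{lem:det}.
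\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
We choose the example so that the inequalities of Appendix~\ref{app:nd} are nearly equalities. With $\kappa$ as there, we now have $\gamma\kappa>1$, so we can pick $\varepsilon\in(0,1)$ with $\gamma(1-\varepsilon)\kappa>1$. Take $r=0$ and
\[
  P=\begin{pmatrix}\varepsilon&1-\varepsilon\\1-\varepsilon&\varepsilon\end{pmatrix},\qquad
  \hat P=\frac1{c+1}\begin{pmatrix}1&c\\1&c\end{pmatrix},\qquad
  \Phi=\begin{pmatrix}\sqrt c\\1\end{pmatrix}.
\]
Both chains are reversible, irreducible and aperiodic, and~\eqref{eq:pert} holds because $\rho_{12}=1$ and $\hat\rho_{12}=c$. Since $\hat q=(1,c)/(c+1)$ and $m_{12}+m_{21}=1-\varepsilon$, the scalar $A$ satisfies
\[
  A\ge\gamma(1-\varepsilon)\sqrt c-\frac{2c}{c+1}=\sqrt c\,\Bigl(\gamma(1-\varepsilon)-\frac1\kappa\Bigr)>0.
\]
The recursion is $w_{t+1}=(1+\alpha_tA_t)w_t$ with $|A_t|\le c$, so $|\alpha_tA_t|\le1/2$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ we get
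\[
  \log\frac{|w_t|}{|w_0|}\ge A\sum_{s<t}\alpha_s+\sum_{s<t}\alpha_s(A_s-A)-c^2\sum_{s<t}\alpha_s^2.
\]
The first term tends to infinity, the second converges with probability~1 by Lemma~\ref{lem:series}, and the third is bounded. \qed

\end{document}
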